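\documentclass[10pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\T}{\mathcal{T}}

\title{Multi-Server Scheduling with Imperfect Job-Size Tests:\\ Finite or Infinite Delay?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before assigning a job to one of $N$ servers, a scheduler may spend some time on a test that gives a noisy indication of its size. Anselmi and Doncel asked when this is worthwhile, and studied the question for two job sizes and static routing. We study the best possible policy. In our model, arrivals are Poisson, the offered load is not an integer, jobs run without preemption and may be held at the scheduler, and the length of each test is fixed before it starts.
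For every size distribution with finite mean, every $p>0$ and every test fast enough to be applied to all jobs, we determine the smallest achievable $p$-th moment of the waiting time, up to additive and multiplicative constants that do not depend on what the test reveals. The formula is a recursion with one step per spare server, and it gives a necessary and sufficient condition for the moment to be finite. Its lower bound extends to state-dependent testing times.
We then identify when testing gives an unbounded gain in the two-size model of Anselmi and Doncel, in the range where long jobs carry a vanishing share of the load. For power-law sizes and a family of tests that miss long jobs with polynomially small probability, we compute the tail index that separates finite from infinite delay. When $N$ grows at constant load and the tester stays the same, the critical index for the mean exceeds one by an amount of order $N^{-1}$, $N^{-4/3}$ or $N^{-2}$, depending on an explicit parameter.
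\end{abstract}

\section{Introduction}

When jobs cannot be interrupted, starting one of them commits a server for an unknown amount of time. If job sizes are heavy tailed, a few unlucky commitments can leave a system overloaded for so long that its mean delay is infinite. A \emph{testing algorithm}, run on each job before it starts, offers some protection. The protection is limited, because tests make errors and because a single tester has to keep up with the arrivals of the whole system.

This paper determines how much protection a given test provides when its output is used in the best possible way.

\subsection{Motivation}

Anselmi and Doncel~\cite{AD} introduced a queueing model for this situation, with high performance computing in mind. A central scheduler tests every job for a time $\sigma$, labels it short or long, and routes it at random within the group of first-come first-served (FCFS) servers reserved for that label. Jobs have two possible sizes. They found that testing may degrade performance in large systems, where $\sigma$ has to be small, and that it may improve performance without bound when sizes are very variable. They proposed general size distributions as future work, and observed that finding optimal strategies through Markov decision processes is computationally prohibitive.

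These two directions are linked. If the size has infinite variance, the Pollaczek--Khinchine formula gives an infinite mean waiting time for every static random routing rule, even with a perfect test. A system with spare servers and a common queue can nevertheless have finite mean delay with no test at all~\cite{SS}. For such distributions, the value of a test can only be measured by comparing the best policy that uses it with the best policy that does not. This calls for lower bounds over all policies, valid for an arbitrary joint law of size and prediction.

\subsection{Related Work}

The closest results concern the FCFS multi-server queue, which ignores job sizes. Kiefer and Wolfowitz~\cite{KW} showed that a finite $(p+1)$-th moment of the size gives a finite $p$-th moment of the waiting time. Scheller-Wolf and Sigman~\cite{SS} discovered that less is needed when some servers are \emph{spare}, that is, removable without loss of stability. With $k$ spare servers and non-integer load, the critical tail index is $1+p/(k+1)$~\cite{SV}, and Foss and Korshunov~\cite{FK} gave a necessary and sufficient condition for general distributions. These works, together with~\cite{Whitt}, explain long delays by the simultaneous presence of $k+1$ long jobs. We borrow this picture. The new difficulty is that an informed scheduler can interfere with each of the $k+1$ steps by which such a group forms.

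Keeping long jobs away from short ones is the purpose of size-interval routing~\cite{SITA} and of TAGS~\cite{TAGS}. Harchol-Balter, Scheller-Wolf and Young~\cite{HSY} showed that, as variability grows, the delay of size-interval routing can diverge while that of a common FCFS queue stays bounded. Optimal dispatching with exact sizes is understood in heavy traffic~\cite{CARD}, where no server is spare. The recent papers~\cite{SPLIT,Dyna} optimize the response time tail of heavy-tailed multi-server queues, in a setting that includes preemptive policies.

Scheduling with testing has mostly been studied for a finite set of jobs~\cite{LMS,DEMM,Roz}. Queues with costly or inexact predictions are analyzed in~\cite{SAZ,CD,SM,LLSW}, whose theorems concern one server. We are not aware of an earlier criterion for finite delay under optimal nonpreemptive scheduling with several servers and arbitrary predictions.

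\subsection{Contribution}

We keep the Poisson arrivals, the central tester and the nonpreemptive servers of~\cite{AD}. We allow any size distribution with finite mean and any test output. The scheduler may choose testing times from the state of the system, provided that each is fixed before the test starts, and it may hold tested jobs. We assume that the offered load is not an integer.

\begin{itemize}
\item We define a quantity $K(\sigma)$ from the joint law of the size and of the output of a test of length $\sigma$. If the tester can sustain the testing time $\sigma$, the optimal $p$-th moment of the waiting time with tests of at most this length equals $K(\sigma)$, up to additive and multiplicative constants. If it cannot, $K(\sigma)$ is a lower bound in the same sense for all policies, whatever their testing times (Theorem~\ref{th:main}). The constants depend on $N$ and on the load, but not on what the test reveals.

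\item In the two-size model of~\cite{AD}, long jobs have size $x_M\to\infty$ and probability of order $x_M^{-\beta}$. That paper treats $\beta<1$ and $\beta>2$ for static routing. For every $\beta>1$, we find the order of the optimal mean response time, and the exact conditions on the two error probabilities under which testing gives an unbounded gain (Theorem~\ref{th:two}).

\item For power-law sizes, a test with finitely many outcomes leaves the FCFS critical index unchanged. For tests that either detect the size or miss it, we compute the critical index from the decay of the miss probability (Theorem~\ref{th:power}).

\item For the latter tests, a fixed tester still moves the critical index in a large system, although it spends only $O(1/N)$ time per job. For the mean delay, its effect has a phase transition (Theorem~\ref{th:large}).
\end{itemize}

Our lower bounds cover immediate dispatching to FCFS queues. The policy that attains them holds some jobs at the scheduler.

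\subsection{Organization}

Section~\ref{sec:model} defines the model and Section~\ref{sec:main} states the main result. Sections~\ref{sec:heavy} and~\ref{sec:large} apply it to heavy tails and to large systems, Section~\ref{sec:num} gives some numerical values, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Scheduling with Imperfect Tests}
\label{sec:model}

\subsection{Architecture}

\subsubsection{Jobs and Servers}

There are $N$ servers of unit speed, and the system is initially empty. Jobs arrive as a Poisson process of rate $\Lambda$. Their sizes are distributed as a random variable $X>0$ with finite mean, and we choose the time unit so that $\E[X]=1$. The offered load is then $\Lambda$. Throughout the paper, $\Lambda<N$ and $\Lambda$ is not an integer. The number of spare servers is
\[
k:=N-\lceil\Lambda\rceil,\qquad\text{so that}\qquad N-k-1<\Lambda<N-k .
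\]

\subsubsection{Scheduler}

The scheduler owns a tester of unit speed, which it can share among jobs in any way. At a time of its choice, it \emph{opens} a job by irrevocably giving it a testing time $\sigma\ge0$. When the job has received $\sigma$ units of testing, the scheduler sees an output $Y_\sigma$. From then on it may start the job on any idle server, where the job runs to completion.

A \emph{policy} takes these decisions as measurable functions of past arrival times, outputs and completions, and of an independent random seed. It knows all distributions and may leave servers idle. Dispatching each job to an FCFS queue at the end of its test is a special case.

\subsection{Testing Algorithm}

\begin{assumption}
\label{as}
The vectors $(X,(Y_\sigma)_{\sigma\ge0})$ of different jobs are independent, identically distributed, and independent of the arrival times. Outputs take values in a standard Borel space, $Y_0$ is constant, and $Y_{\sigma'}$ is a measurable function of $(\sigma',Y_\sigma)$ for $\sigma'\le\sigma$.
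\end{assumption}

This assumption holds throughout. One can think of $Y_\sigma$ as the log of the test up to time $\sigma$. Any joint law of a size $X$ and a prediction $Y$ fits the model, by taking a test that is silent until a fixed time and then reports $Y$.

\subsection{Performance Measure}

Fix $p>0$. Let $W_i(t)$ be the time that job $i$ has spent in the system without having started, up to time $t$. This includes its time at the tester. The cost accrued by time $t$ and the performance of a policy $\pi$ are
\[
Z(t):=\sum_i W_i(t)^p,\qquad D(\pi):=\limsup_{t\to\infty}\frac{\E[Z(t)]}{\Lambda t}.
\]
Thus $D(\pi)$ is the long-run $p$-th moment of the waiting time. For $p=1$, the mean response time is $1+D(\pi)$.

Let $D^*$ be the infimum of $D(\pi)$ over all policies, and let $D^*(\sigma)$ be the infimum over policies whose testing times never exceed $\sigma$. In analogy with~\cite{AD}, the efficiency of testing is
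\[
\mathcal E(\sigma):=\frac{1+D^*(\sigma)}{1+D^*(0)}
\]
whenever the denominator is finite.

\subsection{Additional Notation}

When $\sigma$ is understood, we write $Y=Y_\sigma$ and $S_y(t):=\pp(X>t\mid Y=y)$. We also write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$.

We fix a function $\omega$ with $\omega(x)\to0$ as $x\to\infty$ and $\E[X\I{X>x}]\le\omega(x)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $N,\Lambda,\sigma,p$ and $\omega$, and $A\asymp B$ means $cB\le A\le CB$.

\section{Optimal Delay}
\label{sec:main}

\subsection{The Blocking Functional}

For a nonincreasing function $f:[0,\infty)\to[0,1]$, define numbers in $[0,\infty]$ by
\begin{align}
\Phi_0(f)&:=\int_0^\infty s^pf(s)\dd s,\nonumber\\
\Phi_{j+1}(f)&:=\int_0^\infty\E\Big[\min\big\{s^pf(s),\ \Phi_j\big(f(s+\cdot)\,S_Y\big)\big\}\Big]\dd s,
\label{eq:Phi}
\end{align}
where $f(s+\cdot)S_y$ is the function $t\mapsto f(s+t)S_y(t)$. Finally, let
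\begin{equation}
K(\sigma):=\E\big[\Phi_k(S_{Y})\big],\qquad Y=Y_\sigma .
\end{equation}

To interpret $\Phi_j(f)$, consider $k+1-j$ running jobs, and let $f(s)$ be the probability that all of them are still running $s$ time units later. If $j=0$, the other servers are overloaded and cost accumulates at a rate of order $s^p$. Otherwise the scheduler has a choice for each new job. It can delay the job for a time of order $s$, or it can start it and thereby create a larger group. The minimum in~\eqref{eq:Phi} is this choice, made after seeing $Y$. The formula involves no queue length, and it depends on $N$ and $\Lambda$ only through $k$.

\subsection{Main Result}

\begin{theorem}
\label{th:main}
Let Assumption~\ref{as} hold, let $\Lambda<N$ be non-integer, and let $p>0$ and $\sigma\ge0$.
\begin{itemize}
\item[i)] If $\Lambda\sigma<1$, there is a policy $\pi$ that tests every job for time $\sigma$ and satisfies $D(\pi)\le C(1+K(\sigma))$.
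\item[ii)] Every policy $\pi$ whose testing times never exceed $\sigma$ satisfies $K(\sigma)\le C(1+D(\pi))$. If $\Lambda\sigma>1$, this inequality holds for all policies.
\end{itemize}
\end{theorem}

The following is an immediate consequence.

\begin{corollary}
\label{cor}
If $\Lambda\sigma<1$, then
\[
1+D^*(\sigma)\asymp1+K(\sigma).
\]
In particular, $D^*(\sigma)$ is finite if and only if $K(\sigma)$ is finite. Moreover, let $\sigma_c:=\inf\{\sigma\ge0:K(\sigma)<\infty\}$. Then $D^*<\infty$ if $\Lambda\sigma_c<1$, and $D^*=\infty$ if $\Lambda\sigma_c>1$.
\end{corollary}

One might hope to save testing effort in quiet periods and to test thoroughly when several servers are blocked. Away from the boundary $\Lambda\sigma_c=1$, the corollary shows that this cannot turn an infinite moment into a finite one.

If $k=0$, then $K(\sigma)=\E[X^{p+1}]/(p+1)$ for every test. There is also a closed form for $k=1$. For a function $h$, let
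\begin{equation}
\label{eq:T}
\T h(x):=x\,\E\Big[\min\big\{x^p,\ \E[h(X\wedge x)\mid Y]\big\}\Big].
\end{equation}

\begin{proposition}
\label{prop}
If $k=1$, then $1+K(\sigma)\asymp1+\E[\T h(X)]$ with $h(x)=x^{p+1}$.
\end{proposition}

\subsection{The Gated Policy}
\label{sec:policy}

We now describe the policy of Theorem~\ref{th:main}.i). Let $n:=N-k>\Lambda$. Choose $\delta>0$, then $v>1$, and then $M>0$ such that
\begin{equation}
\label{eq:param}
(1+2\delta)\Big(1+\frac{v\Lambda}{n}\Big)\le v,\qquad 2^pv^2\Lambda\,\omega(M)\le\frac\delta2 .
\end{equation}

A \emph{chain} $\gamma$ is a sequence of $\ell$ jobs, $1\le\ell\le k+1$, that are in service simultaneously, listed in the order in which they started. It is born when its last job starts, and it dies as soon as one of its jobs completes. Suppose that at its birth the jobs have outputs $y_1,\dots,y_\ell$ and attained services $a_1,\dots,a_\ell$. Its lifetime then has conditional survival function
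\[
f_\gamma(t):=\prod_{r=1}^\ell \frac{S_{y_r}(a_r+t)}{S_{y_r}(a_r)} .
\]
If $\ell\le k$ and a job $i$ with output $y$ starts while $\gamma$ is alive and has age $s$, a \emph{child} chain $\gamma i$ is born, with
\begin{equation}
\label{eq:child}
f_{\gamma i}=\frac{f_\gamma(s+\cdot)\,S_y}{f_\gamma(s)}.
\end{equation}

The policy has three components.
\begin{enumerate}
\item \emph{Tests.} Each job is opened on arrival with testing time $\sigma$, and the tester uses processor sharing.

\item \emph{Gates.} A living chain of length $\ell$ and age $s$ \emph{bars} the output $y$ if $s>M$ and either $\ell=k+1$, or $\ell\le k$ and
\[
\Phi_{k-\ell}\big(f_\gamma(s+\cdot)S_y\big)>s^pf_\gamma(s).
\]
Set $G_y(t)=1$ if some server is idle and no chain bars $y$ just before time $t$. Otherwise set $G_y(t)=0$.

\item \emph{Clocks.} Each output $y$ has a lag $q_y$ and a clock $\tau_y$, given by
\begin{equation}
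\label{eq:lag}
q_y(t):=\sup_{0\le s\le t}\int_s^t\big(1-vG_y(r)\big)\dd r,\qquad\tau_y(t):=t-q_y(t).
\end{equation}
A job that leaves the tester at time $r$ with output $y$ starts when $\tau_y$ reaches $r$.
\end{enumerate}

A clock stops while its gate is closed, and afterwards runs at speed $v$ until it catches up with real time. Held jobs are therefore released as an accelerated replay of their own arrivals. This matters because they are the jobs most likely to be long, and releasing them together could block many servers at once.

\section{Heavy-Tailed Job Sizes}
\label{sec:heavy}

\subsection{Two Job Sizes}

As in~\cite{AD}, let $X\in\{x_m,x_M\}$ with $\pp(X=x_M)=a\,x_M^{-\beta}$, and let $x_M\to\infty$. We take $a>0$ and $\beta>1$, and let $x_m$ be determined by $\E[X]=1$. The parameters $N,\Lambda,\sigma$ are fixed. The output $Y=Y_\sigma$ takes the two values $x_m$ and $x_M$, named so that $\pp(Y=x_M)\le1/2$. Its joint law with $X$ may depend on $x_M$ in any way. Put
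\[
w:=x_M\,\pp(X=x_M),\qquad\nu:=\pp(Y=x_M),\qquad\mu:=\pp(Y=x_m\mid X=x_M).
\]
These are the share of the load due to long jobs, the alarm probability and the miss probability.

\begin{theorem}
\label{th:two}
In this setting, let $p=1$ and $\Lambda\sigma<1$. Define $z_0:=1$ and $z_{j+1}:=\min\{\nu,wz_j\}+\mu wz_j$. Uniformly over all large $x_M$,
\[
1+D^*(\sigma)\asymp1+w\,x_M\,z_k .
\]
Moreover, $\mathcal E(\sigma)\to0$ as $x_M\to\infty$ if and only if
\[
k\ge1,\qquad\beta<1+\frac1{k+1},\qquad\mu\to0\qquad\text{and}\qquad\nu/w\to0 .
\]
\end{theorem}

Both kinds of error matter. A test that never misses a long job, as in the ``No False Small'' scenario of~\cite{AD}, gives only a bounded gain if its alarm probability is at least of the order of $w$.

\subsection{Power-Law Tails}

We now fix a distribution such that
\begin{equation}
\label{eq:tail}
\pp(X>x)=x^{-\alpha+o(1)}\quad\text{as }x\to\infty,\qquad\alpha>1 .
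\end{equation}
A \emph{detection test with sensitivity} $\eta\in[0,\infty)$ finds the size of a job after a random time $\Delta$ such that
\[
\pp(\Delta>\sigma\mid X=x)=e^{-\sigma b(x)},\qquad\lim_{x\to\infty}\frac{b(x)}{\log x}=\eta ,
\]
for some finite rate function $b\ge0$. Its output $Y_\sigma$ is $(\Delta,X)$ if $\Delta\le\sigma$, and ``missed'' otherwise. Errors decay exponentially in the testing time, as in the numerical experiments of~\cite{AD}. A job of size $x$ is missed with probability $x^{-\eta\sigma+o(1)}$.

For $\kappa\ge0$, consider the recursion
\begin{equation}
\label{eq:u}
u_0:=p+1,\qquad u_{j+1}:=1+\max\Big\{0,\ (u_j-\alpha)\Big(1\wedge\frac p{u_j}\Big),\ u_j-\alpha-\kappa\Big\}.
\end{equation}
The second term in the maximum comes from detected jobs and the third from missed ones. The number $u_k$ is continuous and nonincreasing in $\alpha$ and in $\kappa$. Hence the equation $u_k=\alpha$ has exactly one solution $\alpha^*(k,\kappa)\in(1,p+1]$.

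\begin{theorem}
\label{th:power}
Let \eqref{eq:tail} hold.
\begin{itemize}
\item[i)] For a detection test with sensitivity $\eta$, we have $D^*<\infty$ if $\alpha>\alpha^*(k,\eta/\Lambda)$, and $D^*=\infty$ if $\alpha<\alpha^*(k,\eta/\Lambda)$.
\item[ii)] For any test such that $Y_\sigma$ takes finitely many values, we have $D^*(\sigma)<\infty$ if $\alpha>1+\frac p{k+1}$, and $D^*(\sigma)=\infty$ if $\alpha<1+\frac p{k+1}$.
\end{itemize}
\end{theorem}

The value $\alpha^*(k,0)=1+p/(k+1)$ is the FCFS index of~\cite{SV}. By part ii), no fixed classification into short and long jobs improves on it, even if it makes no errors.

For the mean delay and one spare server,
\[
\alpha^*(1,\kappa)=\max\Big\{\frac43,\ \frac{3-\kappa}2\Big\}.
\]
For the mean delay and any $k$, the third term in~\eqref{eq:u} is redundant once $\kappa\ge1/2$. Further accuracy then leaves the critical index unchanged.

\section{Large Systems}
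\label{sec:large}

Following~\cite{AD}, let $\Lambda=\rho N$ with $\rho\in(0,1)$ fixed, and keep the tester unchanged. We let $N\to\infty$ through values for which $\rho N$ is not an integer, so that $k=\lfloor(1-\rho)N\rfloor$. The time available for each test is $1/(\rho N)$. Each test becomes less informative, but its effect is repeated over a growing number of spare servers.

\begin{theorem}
\label{th:large}
Let $p=1$, and consider a detection test with sensitivity $\eta>0$. Let $1+\varepsilon_N:=\alpha^*(k,\eta/\Lambda)$ be the critical index of Theorem~\ref{th:power}, and let $\theta:=\eta(1-\rho)/\rho$. As $N\to\infty$,
\[
\varepsilon_N\sim
\begin{cases}
(1-\theta)\,k^{-1}&\text{if }\theta<1,\\[2pt]
(\pi/2)^{2/3}\,k^{-4/3}&\text{if }\theta=1,\\[2pt]
\Big(\dfrac{\pi\theta}{2(\theta-1)}\Big)^2k^{-2}&\text{if }\theta>1 .
\end{cases}
\]
\end{theorem}

Without testing, the tail indices with infinite optimal mean delay form an interval of length $1/(k+1)$. A fixed tester shortens this interval by a constant factor if $\theta<1$, and by a factor of order $N$ if $\theta>1$. The second case occurs at the \emph{lower} loads, $\rho<\eta/(1+\eta)$. This contrasts with static routing, for which~\cite{AD} finds that high loads favor testing.

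\section{Numerical Values}
\label{sec:num}

The following table lists $\alpha^*(k,\kappa)$ for $p=1$, obtained by solving~\eqref{eq:u}. The first column of values is the index without testing. Static routing has infinite mean delay for every $\alpha<2$.

\begin{center}
\begin{tabular}{c|cccc}
 &$\kappa=0$&$\kappa=0.1$&$\kappa=0.2$&$\kappa\ge0.5$\\\hline
$k=1$&1.500&1.450&1.400&1.333\\
$k=2$&1.333&1.267&1.224&1.172\\
$k=3$&1.250&1.180&1.139&1.106
\end{tabular}
\end{center}

For example, with two spare servers, a test whose miss probability decays as slowly as $x^{-0.2}$ lowers the index by more than an additional server does.

\section{Conclusion and Perspectives}
\label{sec:concl}

At non-integer load, and for any test that the tester can apply to all jobs, recursion~\eqref{eq:Phi} gives the optimal waiting time moments of a nonpreemptive system up to constants. This decides when such a test changes the order of the delay, and when it makes an infinite moment finite.

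Several questions remain open. We have not treated integer loads or the boundary $\Lambda\sigma_c=1$. Our constants depend on $N$, so Theorem~\ref{th:large} describes the critical index and not the size of the delay as $N$ grows. The gated policy holds tested jobs, and we do not know whether immediate dispatching can match it. Finally, a scheduler that extends a test after seeing its partial output is outside our model, and may do better.

\appendix

\section{Proofs}

\subsection{Properties of the Blocking Functional}

By induction on $j$, the functional $\Phi_j$ is monotone, positively homogeneous, and continuous along increasing sequences. Clearly $\Phi_j\le\Phi_0$. We write $\|f\|:=\int_0^\infty f$.

The first lemma will show that little is lost by not letting young chains bar any output.

\begin{lemma}
\label{lem:young}
For all $j$ and $f$, we have $\E[\Phi_j(fS_Y)]\le2^{p+2}\big((p+1)\Phi_{j+1}(f)+\|f\|\big)$.
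\end{lemma}

\begin{proof}
Fix $y$. Put $g_s:=f(s+\cdot)S_y$, $\varphi(s):=\Phi_j(g_s)$ and $I(s):=\int_0^st^pf(t)\dd t$.

Split the integral that defines $\Phi_j(g_0)$ at $t=2s$. The first part is at most $I(2s)\le2^{p+1}I(s)$. For $t\ge2s$ we have $t^p\le2^p(t-s)^p$ and $g_0(t+\cdot)\le g_s(t-s+\cdot)$, so the second part is at most $2^p\varphi(s)$. Thus
\begin{equation}
\label{eq:split}
\varphi(0)\le2^{p+1}I(s)+2^p\varphi(s)\qquad\text{for all }s\ge0 .
\end{equation}
Let $0<a<2^{-p-2}\varphi(0)$. Since $I(\infty)\ge\varphi(0)$, there is $s_*$ with $I(s_*)=a$. For $s\le s_*$, \eqref{eq:split} gives $\varphi(s)\ge a$. For $1\le s\le s_*$, the monotonicity of $f$ then gives
\[
s^pf(s)\le(p+1)I(s)\le(p+1)\varphi(s).
\]
Therefore
\[
a=I(s_*)\le I(1)+(p+1)\int_0^\infty\min\{s^pf(s),\varphi(s)\}\dd s .
\]
Use $I(1)\le\|f\|$, let $a\uparrow2^{-p-2}\varphi(0)$, and average over $y$.
\end{proof}

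The second lemma compares~\eqref{eq:Phi} with the operator $\T$ of~\eqref{eq:T}. For an integrable random variable $V\ge0$, let $f_V(t):=\pp(V>t)$. For a function $h$, we write
\begin{align*}
\Phi_j\lesssim h&\quad\text{if}\quad\Phi_j(f_V)\le C\,\E[h(V)+V]\ \text{ for all }V,\\
\Phi_j\gtrsim h&\quad\text{if}\quad\E[h(V)]\le C\big(\Phi_j(f_V)+\E[V]\big)\ \text{ for all }V,
\end{align*}
for some $C\ge1$. Both relations hold for $j=0$ and $h(x)=x^{p+1}$.

\begin{lemma}
\label{lem:transfer}
Let $h$ be nondecreasing with $h(0)=0$.
\begin{itemize}
\item[a)] If $h(x)/x^{p+1}$ is nonincreasing and $\Phi_j\lesssim h$, then $\Phi_{j+1}\lesssim\T h$.
\item[b)] If $h(2x)\le C_0h(x)$ for all $x$ and $\Phi_j\gtrsim h$, then $\Phi_{j+1}\gtrsim\T h$.
\end{itemize}
The new constant depends only on the old one, on $p$, and in b) on $C_0$.
\end{lemma}

\begin{proof}
Take $V$ independent of $(X,Y)$. Let $f=f_V$, let $\E_V$ denote expectation over $V$ alone, and let $H(x):=\E[h(X\wedge x)\mid Y]$. Given $Y$, the function $f(s+\cdot)S_Y$ is the survival function of $(V-s)^+\wedge X$. The conditional mean of this variable is at most $f(s)\E[X\mid Y]$, and this bound integrates to $\E[V]$ over $s$ and $Y$.

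a) By the above,
\[
\Phi_{j+1}(f)\le C\,\E[V]+C\int_0^\infty\E\Big[\min\big\{s^pf(s),\ \E_V[H(V)\I{V>s}]\big\}\Big]\dd s .
\]
Bound the minimum by its first argument if $H(s)>s^p$, and by its second argument otherwise. Given $Y$ and $V=x$, the integral then contributes
\[
\int_0^xs^p\I{H(s)>s^p}\dd s+H(x)\int_0^x\I{H(s)\le s^p}\dd s .
\]
The first term is at most $x\min\{x^p,H(x)\}$. If $s\le x$ and $H(s)\le s^p$, the assumption on $h$ gives
\[
H(x)\le(x/s)^{p+1}H(s)\le x^{p+1}/s .
\]
Every such $s$ is therefore at most $x^{p+1}/H(x)$, and the second term is also at most $x\min\{x^p,H(x)\}$. Averaging over $Y$ and $V$ gives $2\,\E[\T h(V)]$.

b) In the same way, and because the minimum is concave,
\begin{align*}
C\big(\Phi_{j+1}(f)+\E[V]\big)
&\ge\int_0^\infty\E\Big[\min\big\{s^pf(s),\ \E_V[H((V-s)^+)]\big\}\Big]\dd s\\
&\ge\E\int_{V/4}^{V/2}\min\{s^p,H(V/2)\}\dd s .
\end{align*}
Since $H(V)\le C_0H(V/2)$, the last expression is at least a constant times $\E[\T h(V)]$.
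\end{proof}

\subsection{Proof of Theorem~\ref{th:main}.i)}

We analyze the policy of Section~\ref{sec:policy}.

\paragraph{Step 1: the tester.}
We start the tester in steady state by adding finitely many fictitious jobs. The scheduler simulates their sizes and outputs and treats them as real jobs. A stationary $M/G/1$ processor-sharing queue has Poisson departures~\cite[Section~3.3]{Kelly}; Burke's theorem plays the same role in~\cite{AD}. Here all testing times equal $\sigma$, so the departure times do not depend on sizes or outputs. The triples (departure time, output, size) thus form a Poisson process with intensity $\Lambda\dd r\,\pp(Y\in{\rm d}y,X\in{\rm d}x)$.

The stay of a job at the tester is at most a remaining busy period of an $M/D/1$ queue with load $\Lambda\sigma<1$, so its $p$-th moment is at most $C$. Since $(a+b)^p\le2^p(a^p+b^p)$, it remains to bound the cost $\tilde Z(t)$ of the waiting that follows the test.

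\paragraph{Step 2: the stream of starts.}
By time $t$, the policy has started exactly the points $(r,y,x)$ in the region $\{r\le\tau_y(t)\}$. Given the jobs started so far and their sizes, this region grows deterministically and continuously until it meets the next point. By induction over the starts, the points outside the region remain a Poisson process with the original intensity, given the history $\mathcal H_t$ of starts, their outputs, and completions.

Hence starts with output in ${\rm d}y$ have $\mathcal H_t$-intensity
\begin{equation}
\label{eq:intensity}
\Lambda\,\tau_y'(t)\,\pp(Y\in{\rm d}y)\le v\Lambda\,G_y(t)\,\pp(Y\in{\rm d}y),
\end{equation}
and a job started with output $y$ has a size drawn independently with survival function $S_y$. In particular, almost surely jobs start one at a time and only through open gates, so the policy is feasible.

A job started at time $t$ with output $y$ has waited $q_y(t)$ since its test. The tested jobs still waiting at time $t$ are the points with $\tau_y(t)<r\le t$. From now on, $Y$ in a subscript denotes an output independent of the system. Since $q_y'\le1$, we have $q_y(t)^{p+1}\le(p+1)\int_0^tq_y^p$, and so
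\begin{equation}
\label{eq:costlag}
\E[\tilde Z(t)]\le v\Lambda\int_0^t\E[q_Y(r)^p]\dd r+\Lambda\,\E[q_Y(t)^{p+1}]\le C\int_0^t\E[q_Y(r)^p]\dd r .
\end{equation}

\paragraph{Step 3: the cost of barring.}
Let $B_y(t)$ be the sum of $(\text{age})^p$ over the chains that bar $y$ at time $t$. We claim that
\begin{equation}
\label{eq:B}
\int_0^t\E[B_Y(r)]\dd r\le C\,t\,(1+K(\sigma)).
\end{equation}
Let $U(\gamma)$ be the total contribution of $\gamma$ and its descendants to $\int_0^\infty\!\int B_y(r)\,\pp(Y\in{\rm d}y)\dd r$. We show by induction on $j$ that a chain of length $k+1-j$, with $f=f_\gamma$, satisfies
\begin{equation}
\label{eq:U}
\E[U(\gamma)\mid\text{history at its birth}]\le C\big(\Phi_j(f)+\|f\|\big).
\end{equation}
For $j=0$ the chain has no children, and the left side is at most $\int s^pf(s)\dd s$.

Now let $\gamma$ have length $k-j\ge1$. Let $\chi(s,y)$ be the indicator that it bars $y$ at age $s$, if it is alive then. This function is known at its birth. By~\eqref{eq:child}, \eqref{eq:intensity}, homogeneity and the induction hypothesis, the left side of~\eqref{eq:U} is at most
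\[
\int_0^\infty\E\Big[\chi(s,Y)s^pf(s)+C\big(1-\chi(s,Y)\big)\Phi_j\big(f(s+\cdot)S_Y\big)+C\,\|f(s+\cdot)S_Y\|\Big]\dd s .
\]
The third term contributes at most $C\|f\|$, because $\E\|S_Y\|=1$. For $s>M$, the barring rule selects the smaller argument of the minimum in~\eqref{eq:Phi}, so the first two terms contribute at most $C\Phi_{j+1}(f)$. For $s\le M$ we have $\chi=0$, and they contribute at most $CM\,\E[\Phi_j(fS_Y)]$. Lemma~\ref{lem:young} bounds this by $C(\Phi_{j+1}(f)+\|f\|)$, which proves~\eqref{eq:U}.

Every chain either has length one or descends from the chain formed by its first job. Summing~\eqref{eq:U} with $j=k$ over the jobs started by time $t$, and using~\eqref{eq:intensity}, gives~\eqref{eq:B}.

\paragraph{Step 4: splitting the lag.}
Let $b_y(t)$ be the indicator that some chain bars $y$. Let $J(t)$ be the indicator that some server is idle, or that more than $k$ running jobs have attained service above $M$. In the second case, a chain of length $k+1$ bars every output. Hence $G_y\ge J-b_y$ almost everywhere, and~\eqref{eq:lag} gives $q_y\le Q+Q_y$, where
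\[
Q(t):=\sup_{s\le t}\int_s^t\big(1+\delta-vJ(r)\big)\dd r,\qquad
Q_y(t):=\sup_{s\le t}\int_s^t\big(vb_y(r)-\delta\big)\dd r .
\]

\paragraph{Step 5: the term $Q$.}
When $J=0$, at least $n$ servers work on jobs with attained service at most $M$. If $t_i$ denotes the start time of job $i$, then
\[
n\int_s^t(1-J)\le NM+\sum_{s<t_i\le t}X_i\wedge M .
\]
Multiplying by $(1+2\delta)/n$ gives $\int_s^t(1+\delta-vJ)\le C+g(t)-g(s)$, where
\[
g(t):=\frac{1+2\delta}n\sum_{t_i\le t}X_i\wedge M-(v-1-2\delta)\int_0^tJ-\delta t .
\]
Jobs start only when $J=1$. By~\eqref{eq:intensity} and the first condition in~\eqref{eq:param}, the process $g$ has drift at most $-\delta$. Its jumps are bounded and occur at a bounded rate. The usual exponential supermartingale therefore gives, for a small constant $\zeta>0$,
\[
\E\big[e^{\zeta(g(t)-g(s))}\big]\le e^{-\zeta\delta(t-s)/2}\qquad\text{for }s\le t .
\]
The process $g$ decreases at rate at most $v$. Up to an additive constant, the supremum of $g(t)-g(s)$ may thus be taken over integers $s\le t$. Summing the last bound over these integers gives $\E[e^{\zeta Q(t)}]\le C$, and so $\E[Q(t)^p]\le C$ for all $t$.

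\paragraph{Step 6: the term $Q_y$.}
Integrating the derivative of $Q_y^{p+1}/(p+1)$ gives
\[
\delta\int_0^tQ_y^p\le v\int_0^tQ_y^p\,b_y .
\]
Suppose that $b_y(r)=1$, and let $i$ be the last job of a chain that bars $y$. This chain has age $r-t_i>M$, and $Q_y(r)\le Q_y(t_i)+v(r-t_i)$. Therefore
\[
\int_0^tQ_y^p\,b_y\le2^p\sum_{t_i\le t}Q_y(t_i)^pX_i\I{X_i>M}+(2v)^p\int_0^tB_y .
\]
The process $Q_y$ is continuous and adapted. By~\eqref{eq:intensity}, the sum has expectation at most $v\Lambda\omega(M)\,\E\int_0^tQ_y^p$, which is finite because $Q_y(r)\le vr$. The second condition in~\eqref{eq:param} lets us absorb this term, and we obtain
\[
\frac\delta2\,\E\int_0^tQ_y^p\le v(2v)^p\,\E\int_0^tB_y .
\]
Average over $y$, and combine with~\eqref{eq:B}, Step~5 and~\eqref{eq:costlag}. This gives $\E[\tilde Z(t)]\le Ct(1+K(\sigma))$.\qed

\subsection{Proof of Theorem~\ref{th:main}.ii)}

Fix a policy with $D(\pi)<\infty$. Call an opened job \emph{light} if its testing time is at most $\sigma$, and \emph{heavy} otherwise. We enlarge the observed history by revealing the output $Y=Y_\sigma$ of each light job as soon as it is opened. By Assumption~\ref{as}, this determines its actual output. Simultaneous decisions are regarded as taken one after the other.

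We use two consequences of the independence of jobs.
\begin{itemize}
\item[(F1)] Nothing depends on the size or the outputs of a job until it is opened. Its output $Y$ is therefore independent of whether it is opened as a light job by a given time, jointly with the arrival times and the data of all other jobs.
\item[(F2)] The history constrains the size of an unfinished light job only through its output and its attained service. At any stopping time, these sizes are therefore conditionally independent, each distributed as $X$ given that output and given that $X$ exceeds that service. They are also independent of future arrivals.
\end{itemize}

In this proof, chains consist of light jobs. We fix $L<\infty$, and we also let a chain die $L$ time units after the start of its first job. This replaces $S_{y_1}$ by $S_{y_1}\mathbb I_{[0,L)}$ in $f_\gamma$. By (F2), $f_\gamma$ is the conditional survival function of the lifetime $V_\gamma$, and~\eqref{eq:child} still holds.

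Let $R(\gamma)$ be the increase of $t+Z(t)$ during the life of $\gamma$. We prove by induction on $j\le k$ that every chain of length $k+1-j$ satisfies
\begin{equation}
\label{eq:R}
\Phi_j(f_\gamma)\le C\,\E[R(\gamma)\mid\text{history at its birth}],
\end{equation}
with $C$ independent of $L$. In Steps 1 to 3, we condition on this history, take the birth as the origin of time, and write $f=f_\gamma$ and $V=V_\gamma$.

\paragraph{Step 1: the case $j=0$.}
While $\gamma$ lives, only $n-1<\Lambda$ other servers are available. Choose $M'$ and $\delta'\in(0,1)$, depending only on $\Lambda$ and $\omega$, such that
\[
(1-\delta')\Lambda\,\E[X\I{X\le M'}]\ge n-1+\delta' .
\]
Condition on $V=x$, which does not affect future arrivals. Consider the jobs of size at most $M'$ that arrive in $(0,(1-\delta')x]$. Their expected total size is at least $(n-1+\delta')x$. Those that start before time $x$ have total size at most $(n-1)(x+M')$. In expectation, at least $(\delta'x-NM')/M'$ of them therefore wait until time $x$, and each of these waits at least $\delta'x$. Thus
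\[
\E[R(\gamma)\mid V=x]\ge x+(\delta'x)^p\,\frac{(\delta'x-NM')^+}{M'}\ge c\,x^{p+1}.
\]
Since $\Phi_0(f)=\E[V^{p+1}]/(p+1)$, this proves~\eqref{eq:R} for $j=0$.

\paragraph{Step 2: the capacity of the tester.}
If $\Lambda\sigma>1$, choose $B>1$ with $\Lambda(B-1)-(B+1)/\sigma\ge1$. If the policy has no heavy jobs, it is enough to choose $B$ with $\Lambda(B-1)\ge1$.

For $s>0$, consider the jobs that arrive in the window $(s,Bs]$, and let $d:=(B+1)s$. Let $\mathcal A$ be the set of those opened as light jobs by time $d$. Let $\mathcal B$ be the set of the others that have not started by time $d$. Every remaining job of the window is heavy and has completed its test within $(0,d]$, so there are at most $d/\sigma$ of them. As arrivals are independent of $V$,
\begin{equation}
\label{eq:count}
\E\big[(|\mathcal A|+|\mathcal B|)\,\I{V>d}\big]\ge s\,f(d).
\end{equation}

\paragraph{Step 3: from $j$ to $j+1$.}
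Let $\gamma$ have length $k-j\ge1$, and let $\varphi$ be the integrand in~\eqref{eq:Phi}, so that $\Phi_{j+1}(f)=\int_0^\infty\varphi$. For a job $i$ of the window, with start time $t_i$, put
\[
\xi_i:=s^p\,\I{t_i>d,\ V>d}+\Phi_j(f_{\gamma i})\,\I{i\text{ light},\ t_i\le d,\ t_i<V}.
\]
Assume that $f(d)>0$, and define
\[
A(y):=\Phi_j\big(f(d+\cdot)S_y\big),\qquad\psi(y):=\min\{s^p,A(y)/f(d)\}.
\]
On the second event in $\xi_i$, \eqref{eq:child} gives $\Phi_j(f_{\gamma i})\ge A(Y_i)/f(t_i)$. On the same event, by (F2), the probability that $V>d$ given the history at time $t_i$ is $f(d)/f(t_i)$. The second term of $\xi_i$ therefore has expectation at least
\[
\E\Big[\frac{A(Y_i)}{f(d)}\,\I{i\text{ light},\ t_i\le d,\ V>d}\Big].
\]
Summing over the window, we get
\[
\E\sum_i\xi_i\ge\E\Big[\I{V>d}\Big(s^p|\mathcal B|+\sum_{i\in\mathcal A}\psi(Y_i)\Big)\Big].
\]
By (F1), we may replace $\psi(Y_i)$ on the right by $\E[\psi(Y)]$, which is at most $s^p$. Then~\eqref{eq:count} gives
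\[
\E\sum_i\xi_i\ge s\,f(d)\,\E[\psi(Y)]\ge\frac{s\,\varphi(d)}{(B+1)^p}\ge c\int_d^{Bd}\varphi(r)\dd r .
\]
The last step uses $\varphi(r)\le(r/d)^p\varphi(d)$ for $r\ge d$. The resulting inequality is trivial if $f(d)=0$.

Now let $s$ range over $\{B^m:m\in\mathbb Z\}$. The windows $(s,Bs]$ partition $(0,\infty)$, and so do the intervals $(d,Bd]$. Summing over all jobs that arrive after the birth of $\gamma$, we find
\[
\E\sum_i\xi_i\ge c\,\Phi_{j+1}(f).
\]
It remains to bound this sum from above. On the first event in $\xi_i$, job $i$ accrues a cost of at least $s^p$ during the life of $\gamma$. The first terms thus add up to at most $R(\gamma)$. By the induction hypothesis, the expected sum of the second terms is at most $C\,\E\sum_iR(\gamma i)$. The lives of the children lie within the life of $\gamma$, and at most $N$ of them overlap at any time. Hence $\sum_iR(\gamma i)\le NR(\gamma)$, and~\eqref{eq:R} follows for $j+1$.

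\paragraph{Step 4: conclusion.}
We return to the original time axis. Let $K_L(y):=\Phi_k(S_y\mathbb I_{[0,L)})$, which is at most $L^{p+1}$. Applying~\eqref{eq:R} to the chains of length one gives
\begin{equation}
\label{eq:top}
\E\sum_{i\text{ light},\ t_i\le t}K_L(Y_i)\le CN\big(t+L+\E[Z(t+L)]\big).
\end{equation}
The count of Step~2, with $d=t$, $s=t/(B+1)$ and no chain, gives $\E[|\mathcal A|+|\mathcal B|]\ge s$. The expected number of jobs of this window that have not started by time $t$ is at most $\E[Z(t)]/s^p$, which is $o(t)$. By (F1) and the boundedness of $K_L$, the left side of~\eqref{eq:top} is at least $s\,\E[K_L(Y)]-o(t)$.

Dividing by $t$ and letting $t\to\infty$ gives $\E[K_L(Y)]\le C(1+D(\pi))$. Finally, $\E[K_L(Y)]\uparrow K(\sigma)$ as $L\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop}}

Apply both parts of Lemma~\ref{lem:transfer} with $j=0$ and $h(x)=x^{p+1}$. Take $V$ distributed as $X$ given $Y=y$, and average over $y$.\qed

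\subsection{Proof of Theorem~\ref{th:two}}

We have $x_m\le1$, and $\E[X\I{X>x}]\le ax^{1-\beta}$ for $x\ge1$. One function $\omega$ therefore serves for all $x_M$, and Corollary~\ref{cor} holds uniformly. Take $x_M$ so large that $w\le1/2$. Then $z_j\le1$ for all $j$.

For the upper bound, let $h(x)=z_jx^2$. For each value $y$,
\[
\E[(X\wedge x)^2\I{Y=y}]\le\pp(Y=y)+x\,x_M\,\pp(X=x_M,Y=y).
\]
It follows that $\T h(x)\le x+z_{j+1}x^2$. By Lemma~\ref{lem:transfer}.a) and induction, $\Phi_k\lesssim z_kx^2$.

For the lower bound, let $h_j(x):=z_j(x\wedge x_M)^{j+2}/x_M^j$, so that $\Phi_0\gtrsim h_0$. For $x\le x_M$, keeping only the contribution of long jobs gives
\[
\T h_j(x)\ge x^2\Big(\frac x{x_M}\Big)^{j+1}\Big(\min\{\nu,(1-\mu)wz_j\}+\min\{1-\nu,\mu wz_j\}\Big)\ge\frac12h_{j+1}(x).
\]
Here we used $\mu wz_j\le1/2\le1-\nu$. The inequality $\T h_j\ge h_{j+1}/2$ extends to $x>x_M$ by monotonicity. By Lemma~\ref{lem:transfer}.b), $\Phi_k\gtrsim h_k$.

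Together, these bounds give $1+K(\sigma)\asymp1+wx_Mz_k$, which is the first claim.

The untested system is the case $\nu=0$, $\mu=1$, for which the recursion gives $w^k$. Hence
\[
\mathcal E(\sigma)\asymp\frac{1+wx_Mz_k}{1+w^{k+1}x_M}.
\]
This tends to zero if and only if $w^{k+1}x_M\to\infty$ and $z_k/w^k\to0$. The first condition means $\beta<1+1/(k+1)$. The second fails if $k=0$.

For $k\ge1$, let $r:=z_1/w=\min\{\nu/w,1\}+\mu$. Since $z_j\le1$, we have $rwz_j\le z_{j+1}\le2wz_j$, and so $r^k\le z_k/w^k\le2^{k-1}r$. The second condition is therefore equivalent to $r\to0$.\qed

\subsection{Proof of Theorem~\ref{th:power}}

In this proof, constants may depend on the law of $(X,Y)$ and on $\epsilon$. Write~\eqref{eq:u} as $u_{j+1}=F_\kappa(u_j)$. The map $F_\kappa$ is continuous and nondecreasing, and it sends $[1,p+1]$ into itself.

i) Fix $\sigma>0$ and let $\kappa=\eta\sigma$. We have
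\[
\pp(X>x,\ \text{missed})=x^{-\alpha-\kappa+o(1)}.
\]
The upper bound is clear. The lower bound follows by restricting to $x<X\le x^{1+\epsilon}$, an event of probability $x^{-\alpha+o(1)}$, and letting $\epsilon\downarrow0$.

Let $h(x)=x^u$ with $1\le u\le p+1$, and let $z:=x^{1\wedge(p/u)}$. Then
\[
\frac{\T h(x)}x=\E\big[(X\wedge z)^u\I{\text{detected}}\big]+\min\Big\{x^p\,\pp(\text{missed}),\ \E\big[(X\wedge x)^u\I{\text{missed}}\big]\Big\}.
\]
Since $u-\alpha<p$, the second term is $x^{(u-\alpha-\kappa)^++o(1)}$. The first term is at most $z^{(u-\alpha)^++o(1)}$. If $\kappa>0$, it has exactly this order, because the detection probability tends to one with the size. If $\kappa=0$, the second term has an exponent at least as large. In both cases,
\begin{equation}
\label{eq:exp}
\T h(x)=x^{F_\kappa(u)+o(1)}\qquad\text{as }x\to\infty .
\end{equation}

In the relations $\lesssim$ and $\gtrsim$, bounded ranges of $x$ are absorbed by the term $\E[V]$. Lemma~\ref{lem:transfer}, \eqref{eq:exp} and the continuity of $F_\kappa$ then show, by induction on $j$, that for every $\epsilon>0$
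\[
\Phi_j\lesssim x^{\min\{u_j+\epsilon,\ p+1\}}\qquad\text{and}\qquad\Phi_j\gtrsim x^{\max\{u_j-\epsilon,\ 1\}} .
\]
The moments of $X$ are finite below order $\alpha$ and infinite above it. Hence $K(\sigma)<\infty$ if $u_k<\alpha$, and $K(\sigma)=\infty$ if $u_k>\alpha$.

If $\alpha>\alpha^*(k,\eta/\Lambda)$, continuity in $\kappa$ gives $u_k<\alpha$ for some $\sigma<1/\Lambda$. If $\alpha<\alpha^*(k,\eta/\Lambda)$, it gives $u_k>\alpha$ for some $\sigma>1/\Lambda$. Theorem~\ref{th:main} concludes in both cases.

ii) Let $c$ be the smallest positive probability of a value of $Y$. For at least one such value, the conditional mean of $h(X\wedge x)$ is at least its mean. Thus
\[
c\,x\min\{x^p,\E[h(X\wedge x)]\}\le\T h(x)\le x\,\E[h(X\wedge x)].
\]
This gives~\eqref{eq:exp} with $\kappa=0$, both for $Y_\sigma$ and for $Y_0$. For $\kappa=0$, the recursion is $u_{j+1}=1+(u_j-\alpha)^+$, and so $\alpha^*(k,0)=1+p/(k+1)$. Theorem~\ref{th:main} and the inequality $D^*(\sigma)\le D^*(0)$ complete the proof.\qed

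\subsection{Proof of Theorem~\ref{th:large}}

Write $\varepsilon=\varepsilon_N$ and $\kappa=\eta/(\rho N)$. Then $\theta/\kappa=(1-\rho)N=k+O(1)$, and $0<\varepsilon\le1/(k+1)$. At the critical index, the numbers $e_j:=u_j-1$ decrease from $e_0=1$ to $e_k=\varepsilon$ according to
\[
e_{j+1}=\max\Big\{e_j-\varepsilon-\kappa,\ \frac{e_j-\varepsilon}{1+e_j}\Big\}.
\]
The first argument attains the maximum exactly when $e_j^2-(\varepsilon+\kappa)e_j-\kappa\ge0$. This means $e_j\ge\bar e$, where $\bar e=\sqrt\kappa+O(1/k)$. For large $k$, we have $\varepsilon<\bar e<1$.

Let $m$ be the first index with $e_m<\bar e$. Then $e_m=\sqrt\kappa+O(1/k)$, and
\[
m=\frac{1-e_m}{\varepsilon+\kappa}=\frac1{\varepsilon+\kappa}+O(\sqrt k).
\]
For $j\ge m$, write $\varepsilon=\tan^2\psi$ and $e_j=\tan\psi\tan\phi_j$, with angles in $(0,\pi/2)$. By the subtraction formula for the tangent, the recursion becomes $\phi_{j+1}=\phi_j-\psi$. It ends at $\phi_k=\psi$. Since $\phi_m=\pi/2-\arctan(\sqrt\varepsilon/e_m)$,
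\[
k-m=\frac{\phi_m}\psi-1=\frac\pi{2\sqrt\varepsilon}+O(\sqrt k).
\]
Adding the last two displays gives
\begin{equation}
\label{eq:balance}
k=\frac1{\varepsilon+\kappa}+\frac\pi{2\sqrt\varepsilon}+O(\sqrt k).
\end{equation}

If $\theta<1$, \eqref{eq:balance} gives $\varepsilon+\kappa\ge(1-o(1))/k$, so $\varepsilon$ is of order $1/k$. The second term on the right is then $O(\sqrt k)$, and $k\varepsilon\to1-\theta$.

If $\theta>1$, the first term is at most $k/\theta+O(1)$, so $\varepsilon=O(k^{-2})$. The first term is then equivalent to $k/\theta$, and $\pi/(2\sqrt\varepsilon)\sim k(1-1/\theta)$.

If $\theta=1$, \eqref{eq:balance} becomes
\[
\frac\varepsilon{\kappa(\varepsilon+\kappa)}=\frac\pi{2\sqrt\varepsilon}+O(\sqrt k).
\]
Along a subsequence on which $\varepsilon/\kappa$ stayed away from zero, the left side would be of order $k$ and the right side $O(\sqrt k)$. Hence $\varepsilon=o(\kappa)$, and the left side is equivalent to $\varepsilon k^2$. Since $\max\{\varepsilon k^2,\varepsilon^{-1/2}\}\ge k^{2/3}$, the error term is negligible. Therefore $\varepsilon^{3/2}\sim\pi/(2k^2)$.\qed

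\end{document}
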